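\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\curl}{\mathbf{curl}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\TC}{\mathcal T_H}
\newcommand{\Hc}{\bm H(\mathbf{curl};\Omega)}
\newcommand{\Hd}{\bm H(\mathrm{div};\Omega)}

\begin{document}
\title{On the Role of the Coarse Polynomial Degree in Overlapping Schwarz Methods in $\Hc$ and $\Hd$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} For elements of a fixed degree, two-level overlapping Schwarz methods in $\Hc$ and $\Hd$ are known to have condition number at most $C(1+\frac H\delta)$, where $H$ is the coarse mesh size and $\delta$ is the overlap. We prove the bound $C(1+\frac{H}{q\delta})$, where $q$ is the degree of the coarse space and $C$ depends neither on $q$ nor on the degree of the fine space. The result holds for constant coefficients on any Lipschitz polyhedron in $\mathbb R^3$. We assume nested shape-regular tetrahedral meshes, a quasi-uniform coarse mesh, $h\le\delta\le H$, and a volume condition on the overlap. When the subdomains are enlarged coarse elements and the coefficients equal one, we prove a matching lower bound. In that case $O(q^2)$ coarse unknowns per subdomain suffice, and no coarse space of this size is better by more than a constant factor.

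\medskip
\noindent{\bf Keywords:} Maxwell equations, N\'ed\'elec elements, Raviart--Thomas elements, high order coarse spaces, overlapping domain decomposition.

\section{Introduction}

A two-level overlapping Schwarz preconditioner combines independent solves on overlapping subdomains with one solve in a coarse space \cite{TW}. The convergence of the conjugate gradient method is then governed by the condition number $\kappa$ of the preconditioned system. One can reduce $\kappa$ by widening the overlap or by enriching the coarse space. To choose between the two, one needs an estimate that is sharp with respect to both.

For scalar second order problems, Dryja and Widlund \cite{DW} proved $\kappa\le C(1+H/\delta)$, and Brenner \cite{Br} showed that this order is attained. For high order elements with generous overlap, bounds independent of the degree are due to Pavarino \cite{Pa} and Sch\"oberl et al.\ \cite{SMPZ}. A recent bound for GDSW coarse spaces in two dimensions is linear in $H/\delta$ and grows logarithmically with the degree \cite{BKLW}. A gain from the coarse degree $q$ is known for nonoverlapping preconditioners of discontinuous Galerkin methods of degree $p$, where Antonietti, Houston and Smears \cite{AHS} obtained the order $p^2H/(qh)$.

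In $\Hc$ and $\Hd$, Toselli \cite{To} and Hiptmair and Toselli \cite{HT} proved bounds quadratic in $H/\delta$ on convex domains. Pasciak and Zhao \cite{PZ} treated $\Hc$ on nonconvex polyhedra. Liang, Xu and Zhang \cite{LXZ} reached the linear bound $C(1+H/\delta)$ on convex domains. Oh and Zhang \cite{OZ} then obtained it on domains of general shape and topology, for lowest order elements with natural boundary conditions. Both results are upper bounds for a fixed degree. Splittings of finite element forms over the patches of a single mesh, stable uniformly in the degree, were constructed by Falk and Winther \cite{FW}. Coarse spaces for $\Hc$ built from local eigenproblems are studied in \cite{BDNT,MZ}.

We improve the main theorem of \cite{LXZ} to
\begin{equation}\label{intro}
\kappa\le C\Big(1+\frac{H}{q\delta}\Big),
\end{equation}
with $C$ independent of the fine degree $p$, the coarse degree $q$ and the constant coefficient of the problem. The domain is any Lipschitz polyhedron in $\mathbb R^3$. The meshes are nested and shape-regular, the coarse mesh is quasi-uniform, and the subdomains satisfy Assumption \ref{ass} below. The method of \cite{LXZ} is the case $q=p$, so its bound decreases as the order of the elements grows. We also allow $q>p$ by interpolating the coarse polynomials on the fine mesh, which makes the gain available for lowest order elements. For $N$ subdomains that are enlarged coarse elements, and for the bilinear forms of \cite{LXZ}, we prove that \eqref{intro} is sharp. In that setting we also show that the best condition number over \emph{all} coarse spaces of dimension at most $M$, where $M\ge6N$, has the order $1+(H/\delta)\sqrt{N/M}$.

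The proof rests on three ideas. First, we split each field into $H^1$ parts and a small remainder, as in \cite{PZ,HX,OZ}, and estimate the overlap one coarse element at a time, as in \cite{LXZ}. We apply the trace inequality at the length $H/q$ instead of $H$, which is also the source of the gain in \cite{AHS}. Second, the usual cut-off interpolates $\theta_iv$, and its standard analysis gives constants that depend on $p$. We instead add to $\theta_iv$ an explicit Lie derivative, which restores the polynomial degree and is bounded uniformly in $p$. Third, the lower bound comes from counting local functionals on the coarse faces. A small coarse space is annihilated by some combination of them.

Section 2 fixes the setting and collects known tools. Section 3 proves the upper and lower bounds in $\Hc$, Section 4 carries them over to $\Hd$, and Section 5 concludes.

\section{Model problems and preliminaries}

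Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz polyhedron of arbitrary topology. We write $\|\cdot\|_{m,D}$ and $|\cdot|_{m,D}$ for Sobolev norms and seminorms, taken componentwise, and omit $D=\Omega$. The broken seminorm on a mesh $\mathcal T$ is $|\cdot|_{m,\mathcal T}$. Put
\[
W^0=H^1_0(\Omega),\qquad W^1=\bm H_0(\mathbf{curl};\Omega),\qquad W^2=\bm H_0(\mathrm{div};\Omega).
\]
We identify the elements of $W^\ell$ with $\ell$-forms. For $\ell=0,1,2$, the exterior derivative $d$ is thus $\nabla$, $\curl$, $\dv$, and the \emph{trace} on a face is the value, the tangential part, the normal part. For $\ell=1,2$ and a constant $\eta>0$, the model problem is to find $u\in W^\ell$ with
\begin{equation}\label{model}
a(u,v):=\eta\,(du,dv)_0+(u,v)_0=(f,v)_0\qquad\forall\,v\in W^\ell .
\end{equation}
The problems in \cite{LXZ} have $\eta=1$. We set $\|v\|_a^2=a(v,v)$.

Let $\TC$ be a shape-regular and quasi-uniform tetrahedral mesh of $\Omega$, and let $\Th$ be a shape-regular refinement. Their largest element diameters are $H$ and $h$. With $P_p$ the polynomials of degree at most $p$, define for $p\ge1$
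\[
\mathcal P^0_p=P_p,\quad \mathcal P^1_p=P_{p-1}^3+x\times P_{p-1}^3,\quad \mathcal P^2_p=P_{p-1}^3+xP_{p-1},\quad \mathcal P_p^3=P_{p-1}.
\]
These spaces form an exact sequence under $d$. On a tetrahedron with barycentric coordinates $\lambda_0,\dots,\lambda_3$, the space $\mathcal P_p^\ell$ is spanned by the forms $\lambda^\alpha\phi_\sigma$, where $|\alpha|=p-1$ and $\phi_\sigma$ is the Whitney form of an $\ell$-dimensional subsimplex $\sigma$ \cite{AFW}. The Lagrange, N\'ed\'elec and Raviart--Thomas spaces are
\[
V^\ell_{h,p}=\{v\in W^\ell:\ v|_\tau\in\mathcal P^\ell_p\ \ \forall\,\tau\in\Th\},\qquad \ell=0,1,2,
\]
and $V^\ell_{H,q}$ is defined likewise. We discretize \eqref{model} in $V^\ell_{h,p}$, assumed to be nonzero.

The constants $C,c>0$ depend only on $\Omega$, the shape regularity of the meshes, the quasi-uniformity of $\TC$, and the numbers $N_0$, $C_\theta$ of Assumption \ref{ass}. They never depend on $h,H,\delta,p,q$ or $\eta$. We write $A\simeq B$ for $cB\le A\le CB$.

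Let $I_h$ be the lowest order canonical interpolation, defined by vertex values, edge integrals or face fluxes. It commutes with $d$, and
\begin{equation}\label{interp}
h_\tau^{-1}\|v-I_hv\|_{0,\tau}+|I_hv|_{1,\tau}\le C\big(|v|_{1,\tau}+h_\tau|v|_{2,\tau}\big),\qquad h_\tau=\operatorname{diam}\tau .
\end{equation}
For an $\ell$-form $z\in H_0^1(\Omega)$, let $\Pi_hz\in V^\ell_{h,1}$ be the result of applying $I_h$ to the componentwise Cl\'ement interpolant of $z$ with zero boundary values. Then
\begin{equation}\label{clement}
\|\Pi_hz\|_0\le C\|z\|_0,\qquad h^{-1}\|z-\Pi_hz\|_0+|\Pi_hz|_{1,\Th}\le C|z|_1 .
\end{equation}
The corresponding operators on $\TC$ are $I_H$ and $\Pi_H$.

The first lemma is a form of the regular decomposition. We derive it from the work of Costabel and McIntosh \cite{CM}.

\begin{lemma}\label{regular}
Let $\ell\in\{1,2\}$.
\begin{itemize}
\item[(a)] For $u\in W^\ell$ there is $z\in H^1_0(\Omega)$ with $dz=du$, $\|z\|_0\le C\|u\|_0$ and $\|z\|_1\le C\|du\|_0$.
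\item[(b)] If $v\in W^\ell$ and $dv=0$, then $v=v_H+d\psi$ with $v_H\in V^\ell_{H,1}$, $dv_H=0$, $\psi\in H_0^1(\Omega)$ and $\|v_H\|_0+\|\psi\|_1\le C\|v\|_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Extend all forms by zero, and let $H^s_{\overline\Omega}$ denote the forms in $H^s(\mathbb R^3)$ supported in $\overline\Omega$. By \cite[Theorem 1.1]{CM}, in each degree the closed forms of $H^s_{\overline\Omega}$ are $dH^{s+1}_{\overline\Omega}\oplus\mathscr H$, where $\mathscr H$ is a finite dimensional space of smooth forms independent of $s\in\mathbb R$. By the open mapping theorem, every closed $v\in H^0_{\overline\Omega}$ can be written as
\begin{equation}\label{CM}
v=d\psi+\mathfrak h,\qquad \psi\in H^1_0(\Omega),\quad\mathfrak h\in\mathscr H,\quad \|\psi\|_1+\|\mathfrak h\|_{L^\infty}\le C\|v\|_0 .
\end{equation}
If $v\in dH^0_{\overline\Omega}$, the case $s=-1$ shows that $\mathfrak h=0$.

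(a) Applying \eqref{CM} to $du$ gives $z'\in H^1_0(\Omega)$ with $dz'=du$ and $\|z'\|_1\le C\|du\|_0$. Let $u'$ be whichever of $u$ and $z'$ has the smaller $L^2$ norm. Take a finite smooth partition of unity $\{\chi_j\}$ on $\overline\Omega$ such that $\Omega\cap\operatorname{supp}\chi_j$ lies in a domain $U_j\subset\Omega$ that is starlike with respect to a ball. The Bogovski\u{\i} operators $G_j:L^2(U_j)\to H^1_0(U_j)$ are bounded, and $dG_j+G_jd$ is the identity on $1$- and $2$-forms supported in $\overline{U_j}$ \cite[(3.13), Corollary 3.4]{CM}. Define
\[
z:=\sum_jG_jd(\chi_ju')=u'-d\sum_jG_j(\chi_ju').
\]
Then $dz=du$, $\|z\|_0\le C\|u'\|_0$ and $\|z\|_1\le C(\|u'\|_0+\|du\|_0)$, which proves (a).

(b) Take $\mathfrak h$ from \eqref{CM} and put $v_H=I_H\mathfrak h$. Then $dv_H=0$ and $\|v_H\|_0\le C\|v\|_0$. The closed, piecewise smooth form $\mathfrak h-v_H$ has zero boundary trace and zero integral over every $\ell$-simplex of $\TC$. By de Rham's theorem for the pair $(\overline\Omega,\partial\Omega)$, it lies in $dW^{\ell-1}$. Hence so does $v-v_H$, and \eqref{CM} applied to $v-v_H$ gives $\psi$.
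\end{proof}

For a tetrahedron $S$ with vertices $x_0,\dots,x_3$, put $\partial_{mn}=(x_m-x_n)\cdot\nabla$ and
\[
E_S(v)=\sum_{m<n}\int_S\lambda_m\lambda_n|\partial_{mn}v|^2,\qquad D_Sv=-\sum_{m<n}\partial_{mn}(\lambda_m\lambda_n\partial_{mn}v).
\]
Let $\pi_k$ be the $L^2(S)$ projection onto $P_k$. The next lemma is classical (see \cite{BS}).

\begin{lemma}\label{legendre}
On the $L^2(S)$-orthogonal complement of $P_{j-1}$ in $P_j$, the operator $D_S$ is multiplication by $j(j+3)$. For $k\ge1$,
\begin{align}
E_S(v)&\le4k^2\|v\|_{0,S}^2&&\forall\,v\in P_k,\label{bernstein}\\
E_S(\pi_kv)+k^2\|v-\pi_kv\|_{0,S}^2&\le E_S(v)&&\forall\,v\in H^1(S).\label{jackson}
\end{align}
\end{lemma}

\begin{proof}
The fields $\lambda_m\lambda_n(x_m-x_n)$ are tangent to $\partial S$. Hence the symmetric bilinear form of $E_S$ equals $(v,D_Sg)_{0,S}$ for $v\in H^1(S)$ and polynomial $g$. For $|\alpha|=j$, differentiation gives $D_S\lambda^\alpha=j(j+3)\lambda^\alpha-\sum_m\alpha_m^2\lambda^{\alpha-e_m}$. Together with symmetry, this proves the first claim. Bessel's inequality for $E_S$ then gives $\sum_{j\ge1}j(j+3)\|(\pi_j-\pi_{j-1})v\|_{0,S}^2\le E_S(v)$, with equality for polynomials. Both estimates follow.
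\end{proof}

\section{Overlapping Schwarz methods in $\Hc$}

The theorems of this section concern $\ell=1$. The definitions and most lemmas are given for $\ell=0,1,2$, since they are also needed for potentials and in Section 4. Let $\Omega_1',\dots,\Omega_N'$ be overlapping subdomains, each a union of fine elements.

\begin{assumption}\label{ass}
Each fine element lies in at most $N_0$ subdomains. There are a number $\delta\in[h,H]$ and continuous functions $\theta_i$, piecewise linear on $\Th$, with $0\le\theta_i\le1$, $\theta_i=0$ outside $\Omega_i'$ and $\sum_i\theta_i=1$. The function $\rho=\sum_i|\nabla\theta_i|^2$ satisfies
\begin{equation}\label{rho}
\rho\le\frac{C_\theta}{\delta^2},\qquad \int_{B\cap\Omega}\rho\le C_\theta\frac{r^2}{\delta}\quad\text{for every ball $B$ of radius $r\le H$.}
\end{equation}
\end{assumption}

The second inequality follows from the first if the set $\{\rho\ne0\}$ meets each such ball in a volume $O(\delta r^2)$. The subdomains need not be aligned with $\TC$.

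We call the decomposition \emph{standard} if Assumption \ref{ass} holds, $\TC=\{K_i\}_{i=1}^N$ with $N\ge2$, and
\begin{equation}\label{standard}
K_i\subset\Omega_i'\subset\{x:\dist(x,K_i)\le2\delta\}.
\end{equation}
This is the type of decomposition used in \cite{LXZ}, and one exists for every $\delta\in[h,H]$. Indeed, let $\Omega_i'$ consist of the fine elements with a vertex at distance less than $\delta$ from $K_i$. Put $\vartheta_i=\max\{0,1-\dist(\cdot,K_i)/\delta\}$ and $\theta_i=I_h(\vartheta_i/\sum_j\vartheta_j)$. Then $\rho\le C\delta^{-2}$, and $\rho$ vanishes outside the $2\delta$-neighborhood of the coarse faces. Inside a ball of radius $r\le H$, that neighborhood is covered by boundedly many slabs of thickness $4\delta$, so \eqref{rho} holds.

Fix a coarse degree $q\ge1$. Let $J$ be the identity if $q\le p$, and let $J=I_h$ if $q>p$. The coarse and local subspaces of $V^\ell_{h,p}$ are
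\[
V_0^\ell=JV^\ell_{H,q},\qquad V_i^\ell=\{v\in V^\ell_{h,p}:\ v=0\text{ outside }\Omega_i'\},\quad 1\le i\le N .
\]
Note that $V^\ell_{H,1}\subset V_0^\ell$, and that $dV_i^{\ell-1}\subset V_i^\ell$ for $0\le i\le N$. Let $A_h$ and $A_i$ represent $a(\cdot,\cdot)$ on $V^\ell_{h,p}$ and $V_i^\ell$ with respect to the $L^2$ product, and let $Q_i$ be the $L^2$ projection onto $V_i^\ell$. The preconditioner is
\begin{equation}\label{precond}
B_h^{-1}=\sum_{i=0}^NA_i^{-1}Q_i .
\end{equation}
For a subspace $U\subset V^\ell_{h,p}$, let $\kappa(U)$ be the condition number of $B_h^{-1}A_h$ when $U$ is used in place of $V_0^\ell$. Finally, let $\widehat V_0^\ell$ be the $a$-orthogonal complement in $V_0^\ell$ of the members of $V_0^\ell$ whose traces vanish on all coarse faces.

Our main results are the following. Their proofs close the section.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. For all $p,q\ge1$, $\eta>0$ and $v\in V^1_{h,p}$,
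\begin{equation}\label{mainest}
\frac{1}{C\,\big(1+H/(q\delta)\big)}\,a(v,v)\le a(B_h^{-1}A_hv,v)\le(N_0+1)\,a(v,v).
\end{equation}
\end{theorem}

\begin{theorem}\label{lower}
Let the decomposition be standard and $\eta\ge1$. Let $U\subset V^1_{h,p}$ be any subspace whose traces on the union of the coarse faces form a space of dimension at most $M$. Then
\begin{equation}\label{lowerest}
\kappa(U)\ge c\,\frac H\delta\Big(1+\frac MN\Big)^{-1/2}.
\end{equation}
\end{theorem}

\begin{corollary}\label{optimal}
Let the decomposition be standard, $\eta\ge1$ and $\ell=1$. Then $\dim\widehat V_0^\ell\le6Nq^2$ and
\begin{equation}\label{twosided}
\kappa(V_0^\ell)\simeq\kappa(\widehat V_0^\ell)\simeq1+\frac{H}{q\delta},\qquad
\inf_{\dim U\le M}\kappa(U)\simeq1+\frac H\delta\sqrt{\frac NM}\quad\text{for }M\ge6N .
\end{equation}
\end{corollary}

\begin{remark}
The lower bounds need some restriction on $\eta$. For $\eta\le\delta^2$, the proof of Theorem \ref{stable} gives $\kappa(U)\le C$ for every $U$.
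\end{remark}

We prepare the proofs with five lemmas. The first provides the cut-off. Let $\tau\in\Th$ have vertices $x_m$, let $\theta$ be affine on $\tau$, and put $t_m=\theta(x_m)$. For $v\in\mathcal P_p^\ell$ define
\begin{equation}\label{T}
T_\theta v=\theta v+\frac1{p+\ell}\,\mathcal L_Xv,\qquad X=\sum_{m<n}(t_m-t_n)\lambda_m\lambda_n(x_m-x_n).
\end{equation}
Here $\mathcal L_X=d\iota_X+\iota_Xd$ is the Lie derivative and $\iota_X$ is contraction with $X$. For $\ell=0,1,2$, the form $\mathcal L_Xv$ equals, respectively,
\[
X\cdot\nabla v,\qquad\nabla(X\cdot v)+(\curl v)\times X,\qquad\curl(v\times X)+X\dv v .
\]

\begin{lemma}\label{cutoff}
Let $\ell\in\{0,1,2\}$. The operator $T_\theta$ maps $\mathcal P^\ell_p$ into itself and is linear in $\theta$, and $T_1$ is the identity. The trace of $T_\theta v$ on a face of $\tau$ is a bilinear function of the traces of $\theta$ and $v$, and this function depends only on the face, $p$ and $\ell$. If $0\le\theta\le1$, then
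\begin{equation}\label{Tbound}
\|T_\theta v\|_{0,\tau}\le C\|v\|_{0,\tau},\qquad\|dT_\theta v\|_{0,\tau}\le C\big(\|dv\|_{0,\tau}+|\nabla\theta|\,\|v\|_{0,\tau}\big).
\end{equation}
\end{lemma}

\begin{proof}
Linearity is clear, and $X=0$ when $\theta=1$. Since $\partial_{mn}\lambda_j$ equals $1$ for $j=m$, $-1$ for $j=n$ and $0$ otherwise,
\[
\mathcal L_X\lambda_j=(t_j-\theta)\lambda_j,\qquad\mathcal L_X(\lambda_j/\lambda_m)=(t_j-t_m)\,\lambda_j/\lambda_m .
\]
Inside $\tau$, up to a constant factor, $\phi_\sigma=\lambda_{\sigma_0}^{\ell+1}\,d(\lambda_{\sigma_1}/\lambda_{\sigma_0})\wedge\dots\wedge d(\lambda_{\sigma_\ell}/\lambda_{\sigma_0})$. As $\mathcal L_X$ obeys the product rule and commutes with $d$, we get $\mathcal L_X\phi_\sigma=\sum_{j\in\sigma}(t_j-\theta)\phi_\sigma$. Hence, for $|\alpha|=p-1$,
\[
T_\theta(\lambda^\alpha\phi_\sigma)=\frac{\sum_j\alpha_jt_j+\sum_{j\in\sigma}t_j}{p+\ell}\,\lambda^\alpha\phi_\sigma .
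\]
The factor is a constant, so $T_\theta$ preserves $\mathcal P_p^\ell$.

On a face $F$, only the terms of $X$ with $x_m,x_n\in F$ survive. Thus $X|_F$ is tangent to $F$ and is determined linearly by $\theta|_F$. The trace therefore commutes with both $d$ and $\iota_X$, which proves the claim on traces.

Now let $0\le\theta\le1$. Shape regularity gives $|\nabla X|\le C$. A form $g$ of any degree therefore satisfies $|\mathcal L_Xg|\le|(X\cdot\nabla)g|+C|g|$, where $X\cdot\nabla$ acts componentwise. Since $\sum_{m<n}\lambda_m\lambda_n\le1$, the Cauchy--Schwarz inequality gives $\|(X\cdot\nabla)g\|_{0,\tau}^2\le E_\tau(g)$. If $g$ has coefficients in $P_p$, then \eqref{bernstein} yields $\|\mathcal L_Xg\|_{0,\tau}\le Cp\|g\|_{0,\tau}$. Use this with $g=v$ in \eqref{T}, and with $g=dv$ in
\[
dT_\theta v=d\theta\wedge v+\theta\,dv+\frac1{p+\ell}\,\mathcal L_Xdv .\qedhere
\]
\end{proof}

Applied element by element, $T_{\theta_i}$ thus maps $V^\ell_{h,p}$ into $V_i^\ell$, and $\sum_{i=1}^NT_{\theta_i}v=v$. By \eqref{Tbound} and the finite overlap,
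\begin{equation}\label{Tsum}
\sum_{i=1}^N\|T_{\theta_i}v\|_0^2\le C\|v\|_0^2,\qquad\sum_{i=1}^N\|dT_{\theta_i}v\|_0^2\le C\Big(\|dv\|_0^2+\int_\Omega\rho|v|^2\Big).
\end{equation}
The last integral is controlled by a version of the strip estimates of \cite{DW,LXZ} with a free length $\epsilon$.

\begin{lemma}\label{strip}
If $e$ is piecewise $H^1$ on $\TC$ and $0<\epsilon\le H$, then
\[
\int_\Omega\rho|e|^2\le\frac C\delta\big(\epsilon^{-1}\|e\|_0^2+\epsilon|e|^2_{1,\TC}\big).
\]
\end{lemma}

\begin{proof}
Fix $K\in\TC$ and write $\|g\|_\rho^2=\int_K\rho|g|^2$. Using the reference element, extend $e|_K$ to $\tilde e\in H^1(\mathbb R^3)$ with
\[
\|\tilde e\|_{0,\mathbb R^3}\le C\|e\|_{0,K},\qquad|\tilde e|_{1,\mathbb R^3}\le C(|e|_{1,K}+H^{-1}\|e\|_{0,K}).
\]
Take nested cubic grids with side lengths $r_j=2^{-j}\epsilon$, $j\ge0$, and let $e_j$ be the piecewise mean of $\tilde e$ on grid $j$. By \eqref{rho}, a piecewise constant $g$ on grid $j$ satisfies $\|g\|_\rho\le C(\delta r_j)^{-1/2}\|g\|_{0,\mathbb R^3}$. The Poincar\'e inequality gives $\|e_{j+1}-e_j\|_{0,\mathbb R^3}\le Cr_j|\tilde e|_{1,\mathbb R^3}$. Since $e_j\to\tilde e$ in $L^2$ and $\rho$ is bounded,
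\[
\|e\|_\rho\le\|e_0\|_\rho+\sum_{j\ge0}\|e_{j+1}-e_j\|_\rho\le C(\delta\epsilon)^{-1/2}\|\tilde e\|_{0,\mathbb R^3}+C(\epsilon/\delta)^{1/2}|\tilde e|_{1,\mathbb R^3}.
\]
Square this, use $\epsilon H^{-2}\le\epsilon^{-1}$, and sum over $K$.
\end{proof}

The next lemma is a variant of $hp$ quasi-interpolation \cite{Me,KM}. We give a proof because we also need the bound on second derivatives.

\begin{lemma}\label{coarse}
Let $\ell\in\{0,1,2\}$ and $H/q\le\epsilon\le H$. For every $\ell$-form $z\in H^1_0(\Omega)$ there is $y\in V^\ell_{H,q}$ with
\begin{equation}\label{coarseest}
\|y\|_0\le C\|z\|_0,\qquad\epsilon^{-1}\|z-y\|_0+|y|_{1,\TC}+\epsilon|y|_{2,\TC}\le C|z|_1 .
\end{equation}
\end{lemma}

\begin{proof}
If $\epsilon>H/8$, take $y=\Pi_Hz$ and use \eqref{clement}. Otherwise put $k=\lfloor H/(2\epsilon)\rfloor-1$, so that $k\ge3$, $2k+1\le q-1$ and $H/k\simeq\epsilon$. Continuous forms with piecewise $P_{q-1}$ coefficients that vanish on $\partial\Omega$ belong to $V^\ell_{H,q}$. It therefore suffices to treat a scalar $z$, which we extend by zero.

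(1) \emph{Approximation without boundary condition.} For each vertex $\xi$ of $\TC$, let $\varphi_\xi$ be its hat function and $B_\xi$ the ball of radius $H$ about $\xi$. Let $S_\xi'\subset S_\xi$ be homothetic regular tetrahedra centered at $\xi$, with inradii $2H$ and $4H$. The $S_\xi$ have bounded overlap. The barycentric coordinates of $S_\xi$ are at least $1/8$ on $S_\xi'$, and those of $S_\xi'$ are at least $1/8$ on $B_\xi$. Let $g_\xi=\pi_kz$ on $S_\xi$. Then $\|g_\xi\|_{0,S_\xi}\le\|z\|_{0,S_\xi}$, and \eqref{jackson} gives
\[
\epsilon^{-1}\|z-g_\xi\|_{0,S_\xi}+|g_\xi|_{1,S_\xi'}\le C|z|_{1,S_\xi}.
\]
Applying \eqref{bernstein} on $S_\xi'$ to $\nabla g_\xi$ gives $|g_\xi|_{2,B_\xi}\le C\epsilon^{-1}|z|_{1,S_\xi}$. Put $Y=\sum_\xi\varphi_\xi g_\xi$. Since $Y-z=\sum_\xi\varphi_\xi(g_\xi-z)$ and $|\nabla\varphi_\xi|\le C/H$, the product rule shows that $Y$ satisfies the estimates \eqref{coarseest}.

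(2) \emph{Boundary correction.} Expand $1=(\sum_\xi\varphi_\xi)^k$ into monomials in the hat functions. Let $\mu$ be the sum of the terms whose vertices span a simplex of $\TC$ contained in $\partial\Omega$. Then $\mu$ is continuous and piecewise $P_k$, $0\le\mu\le1$, and $\mu=1$ on $\partial\Omega$.

On $K\in\TC$ we have $\mu=\sum_\sigma\mu_\sigma$, where $\sigma$ runs over the subsimplices of $K$ in $\partial\Omega$ and $\mu_\sigma$ collects the terms with vertex set $\sigma$. Put $\lambda_\sigma=\sum_{m\in\sigma}\lambda_m$. As a polynomial in the $\lambda_m$, the function $\mu_\sigma$ has nonnegative coefficients that do not exceed those of $\lambda_\sigma^k$. Hence $|\nabla^j\mu_\sigma|\le C(k/H)^j\lambda_\sigma^{k-j}$ for $j\le2$. With $s=\dist(\cdot,\partial\Omega)$ we have $\lambda_\sigma\le1-s/H$, so $\lambda_\sigma^{k-j}\le e^{-ks/(3H)}$. Therefore
\[
|\nabla^j\mu|\le C\epsilon^{-j}\min\{1,\epsilon/s\},\qquad j=0,1,2,
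\]
with derivatives taken elementwise. Hardy's inequality $\|z/s\|_0\le C|z|_1$ now gives
\[
\|Y\nabla^j\mu\|_0\le C\epsilon^{-j}\big(\|Y-z\|_0+\epsilon\|z/s\|_0\big)\le C\epsilon^{1-j}|z|_1 .
\]
The function $y=(1-\mu)Y$ has degree at most $2k+1$ and vanishes on $\partial\Omega$. By the product rule and the last two displays, it satisfies \eqref{coarseest}.
\end{proof}

We say that $w\in V^\ell_{h,p}$ is a \emph{companion} of an $\ell$-form $z\in H^1_0(\Omega)$ if
\begin{equation}\label{companion}
dw=dz,\qquad\|w-z\|_0\le Ch|z|_1 .
\end{equation}
A scalar $z$ with $\nabla z\in V^1_{h,p}$ lies in $V^0_{h,p}$ and is its own companion. For vector fields, estimates of this kind are known from projection-based interpolation \cite{MR}. We give a direct construction from Lemma \ref{cutoff} and the Poincar\'e map, whose use for high order elements goes back to \cite{GD}.

\begin{lemma}\label{compcurl}
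Every vector field $z\in H^1_0(\Omega)$ with $\curl z\in V^2_{h,p}$ has a companion in $V^1_{h,p}$.
\end{lemma}

\begin{proof}
Put $v=z-\Pi_hz$ and $f=\curl v\in V^2_{h,p}$. By \eqref{clement}, $\|v\|_0+h\|f\|_0\le Ch|z|_1$. For a vertex $\xi$ of $\Th$, with hat function $\varphi_\xi$ and patch $\omega_\xi$, define
\[
R_\xi(x)=\Big(\int_0^1t\,f\big(\xi+t(x-\xi)\big)\,dt\Big)\times(x-\xi),\qquad x\in\omega_\xi .
\]
On each $\tau\subset\omega_\xi$ the field $f$ is divergence free and hence lies in $P_{p-1}^3$. So $R_\xi|_\tau\in\mathcal P_p^1$ and $\curl R_\xi=f$. Minkowski's inequality gives
\[
\|R_\xi\|_{0,\tau}\le h\int_0^1t^{-1/2}\,dt\ \|f\|_{0,\tau}=2h\|f\|_{0,\tau}.
\]
On a face containing $\xi$, the tangential trace of $R_\xi$ depends only on the normal trace of $f$. It is therefore single-valued, and it vanishes if the face lies in $\partial\Omega$.

On each $\tau\subset\omega_\xi$ write $v-R_\xi=\nabla\chi_\xi$, with $\chi_\xi\in H^2(\tau)\subset C(\overline\tau)$ and $\chi_\xi(\xi)=0$. Then $\chi_\xi$ is continuous on $\omega_\xi$ and vanishes on the boundary faces containing $\xi$. If $\xi\notin\partial\Omega$, subtract from $\chi_\xi$ its mean over $\omega_\xi$. In both cases the Poincar\'e--Friedrichs inequality on the patch gives, for $\tau\subset\omega_\xi$,
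\begin{equation}\label{chi}
h_\tau^{-1}\|\chi_\xi\|_{0,\omega_\xi}+|\chi_\xi|_{1,\omega_\xi}\le C\big(\|v\|_{0,\omega_\xi}+h\|f\|_{0,\omega_\xi}\big).
\end{equation}
For vertices $\xi,\zeta$ of $\tau$ we have $\nabla(\chi_\zeta-\chi_\xi)=R_\xi-R_\zeta\in\mathcal P_p^1$, so $\chi_\zeta-\chi_\xi\in P_p$ on $\tau$. Choose a vertex $\xi$ of $\tau$ and define, summing over the four vertices $\zeta$ of $\tau$,
\[
w'|_\tau=R_\xi-\nabla\sum_\zeta T_{\varphi_\zeta}(\chi_\zeta-\chi_\xi)\in\mathcal P_p^1 .
\]
This does not depend on the choice of $\xi$, because $\sum_\zeta T_{\varphi_\zeta}$ is the identity.

Given a face $F$, choose $\xi\in F$. By Lemma \ref{cutoff}, the term with $\zeta\notin F$ has zero trace on $F$. The other terms have single-valued traces, which vanish if $F\subset\partial\Omega$. Thus $w'\in V^1_{h,p}$ and $\curl w'=f$. From \eqref{Tbound} and \eqref{chi} we get $\|w'\|_0\le C(\|v\|_0+h\|f\|_0)\le Ch|z|_1$. Hence $w=\Pi_hz+w'$ satisfies \eqref{companion}.
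\end{proof}

From now on, $\Lambda=1+H/(q\delta)$.

\begin{lemma}\label{split}
Let $\ell\in\{0,1,2\}$ and let $w$ be a companion of $z$. Then $w=\sum_{i=0}^Nw_i$ with $w_i\in V_i^\ell$ and
\[
\sum_{i=0}^N\|w_i\|_0^2\le C\big(\|z\|_0^2+h^2|z|_1^2\big),\qquad\sum_{i=0}^N\|dw_i\|_0^2\le C\Lambda|z|_1^2 .
\]
\end{lemma}

\begin{proof}
Take $y$ from Lemma \ref{coarse} with $\epsilon=\max\{H/q,\delta\}$, and set
\[
w_0=Jy,\qquad e=w-w_0,\qquad w_i=T_{\theta_i}e\quad(1\le i\le N).
\]
Since $h\le\epsilon$, the estimates \eqref{interp} and \eqref{coarseest} give, for either choice of $J$,
\[
h^{-1}\|y-w_0\|_0+\|dw_0\|_0\le C\big(|y|_{1,\TC}+h|y|_{2,\TC}\big)\le C|z|_1 .
\]
With \eqref{coarseest} and \eqref{companion}, this yields
\[
\|w_0\|_0+\|e\|_0\le C(\|z\|_0+h|z|_1),\qquad\|de\|_0\le C|z|_1,\qquad\|e-(z-y)\|_0\le Ch|z|_1 .
\]
Apply Lemma \ref{strip} to $z-y$, and the bound $\rho\le C\delta^{-2}$ to $e-(z-y)$. We obtain
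\[
\int_\Omega\rho|e|^2\le C\Big(\frac\epsilon\delta+\frac{h^2}{\delta^2}\Big)|z|_1^2\le C\Lambda|z|_1^2 .
\]
The claims now follow from \eqref{Tsum}.
\end{proof}

We can now decompose an arbitrary $u\in V^1_{h,p}$. If $\eta\le\delta^2$, we take $u_0=0$ and $u_i=T_{\theta_i}u$. If $\eta>\delta^2$, let $z$ be given by Lemma \ref{regular}(a), and let $w$ be its companion from Lemma \ref{compcurl}. Then $d(u-w)=0$, so $u-w=v_H+d\psi$ by Lemma \ref{regular}(b). Since $d\psi=u-w-v_H$ is a finite element field, $\psi$ has a companion $\phi$, here $\phi=\psi$. Split $w$ and $\phi$ by Lemma \ref{split}, and put
\begin{equation}\label{decomp}
u_0=w_0+d\phi_0+v_H,\qquad u_i=w_i+d\phi_i\quad(1\le i\le N).
\end{equation}
In both cases $u_i\in V_i^1$ and $\sum_{i=0}^Nu_i=u$.

\begin{theorem}\label{stable}
Under Assumption \ref{ass}, this decomposition satisfies
\[
\sum_{i=0}^Na(u_i,u_i)\le C\Big(1+\frac H{q\delta}\Big)a(u,u).
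\]
\end{theorem}

\begin{proof}
If $\eta\le\delta^2$, then \eqref{Tsum} and \eqref{rho} bound the sum by $C(\|u\|_a^2+\eta\delta^{-2}\|u\|_0^2)\le C\|u\|_a^2$. Now let $\eta>\delta^2$, so that $h^2<\eta$.

(1) By Lemma \ref{regular}(a), $\|z\|_0^2+\eta|z|_1^2\le C\|u\|_a^2$. Lemma \ref{split} then gives
\[
\sum_{i=0}^N\|w_i\|_a^2\le C\big(\|z\|_0^2+h^2|z|_1^2+\Lambda\eta|z|_1^2\big)\le C\Lambda\|u\|_a^2 .
\]

(2) By \eqref{companion}, $\|u-w\|_0\le\|u\|_0+\|z\|_0+Ch|z|_1\le C\|u\|_a$. Lemma \ref{regular}(b) therefore gives $\|v_H\|_0+|\psi|_1\le C\|u\|_a$. The fields $v_H$ and $d\phi_i$ are closed, so Lemma \ref{split} yields
\[
\|v_H\|_a^2+\sum_{i=0}^N\|d\phi_i\|_a^2=\|v_H\|_0^2+\sum_{i=0}^N\|d\phi_i\|_0^2\le C\Lambda\|u\|_a^2 .
\]
Inserting (1) and (2) into \eqref{decomp} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use the standard identity \cite[Chapter 2]{TW}
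\begin{equation}\label{lions}
a\big((B_h^{-1}A_h)^{-1}v,v\big)=\min\Big\{\sum_{i=0}^N\|u_i\|_a^2:\ v=\sum_{i=0}^Nu_i,\ u_i\in V_i^\ell\Big\},
\end{equation}
which holds for any choice of the coarse space. By Theorem \ref{stable}, the minimum is at most $C\Lambda\|v\|_a^2$. It is at least $\|v\|_a^2/(N_0+1)$, because at most $N_0+1$ terms are nonzero on each element. These two bounds are equivalent to \eqref{mainest}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(1) \emph{Balls on the faces.} There are at least $N/2$ interior coarse faces $F=K^+\cap K^-$. For a small $c_1$, the balls of radius $c_1H$ about their barycenters are disjoint, and each lies in its $K^+\cup K^-$. If $r\le c_1H/2$, each of them contains at least $c_2(H/r)^2$ disjoint open balls of radius $2r$ centered on $F$. Choose
\[
r=c_3H(1+M/N)^{-1/2},\qquad c_3=\min\{c_1/2,\sqrt{c_2/2}\}.
\]
This gives at least $N+M$ balls of radius $2r$. Let $B_j$ be the concentric balls of radius $r$.

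We must show that $\kappa(U)\ge cr/\delta$. Since $\kappa(U)\ge1$, we may assume $r\ge C_1\delta$, with $C_1\ge8$ fixed in step (3). By \eqref{standard}, $B_j$ then meets only the two subdomains belonging to $K^\pm$.

(2) \emph{Functionals.} Use right-handed orthonormal coordinates with origin at the center of $B_j$, such that $F\subset\{x_3=0\}$ and $K^-\subset\{x_3\le0\}$. Fix a smooth function $b$ with compact support in $\{|x|<1/2\}$ and $\partial_1b(\cdot,\cdot,0)\not\equiv0$. Put
\[
\psi_j(x)=r\,b(x/r),\qquad g_j(x)=\partial_1\psi_j(x_1,x_2,0),\qquad f_j(v)=\int_F(v\cdot e_1)\,g_j .
\]
A field $v$ in the local space of $K^-$ vanishes for $x_3>2\delta$. Green's formula on the cylinder $\Sigma=\{x_1^2+x_2^2<r^2/4,\ 0<x_3<3\delta\}\subset B_j$ gives
\begin{equation}\label{green}
f_j(v)=\int_\Sigma\big((v\cdot e_3)\,\partial_1g_j-(\curl v\cdot e_2)\,g_j\big).
\end{equation}
We have $\|g_j\|_{0,\Sigma}\le Cr\sqrt\delta$ and $|g_j|_{1,\Sigma}\le C\sqrt\delta$. Also $r\le\operatorname{diam}\Omega$ and $\eta\ge1$. The side $K^+$ is symmetric, so
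\begin{equation}\label{fj}
|f_j(v)|^2\le C\delta\big(\|v\|_{0,B_j}^2+\eta\|dv\|_{0,B_j}^2\big)\qquad\forall\,v\in V_i^1,\ 1\le i\le N .
\end{equation}
Moreover, $f_j$ vanishes on all but two of these local spaces.

(3) \emph{Test fields.} The field $v_j=I_h\nabla\psi_j\in V^1_{h,1}$ is closed and supported in $B_j$, and $\|v_j-\nabla\psi_j\|_{L^\infty}\le Ch/r\le C/C_1$. Also $f_j(\nabla\psi_j)=\int_Fg_j^2\simeq r^2$. For $C_1$ large enough we thus have
\begin{equation}\label{vj}
f_j(v_j)\ge cr^2,\qquad\|v_j\|_a^2\le Cr^3,\qquad f_j(v_{j'})=0\quad(j'\ne j).
\end{equation}

(4) \emph{Counting.} There are more than $M$ functionals $f_j$, and they depend only on traces on the coarse faces. Hence some $f=\sum_j\gamma_jf_j$ with $\sum_j\gamma_j^2=1$ vanishes on $U$. Put $v=\sum_j\gamma_jv_j$, so that $\|v\|_a^2\le Cr^3$. Consider any splitting $v=\sum_{i=0}^Nu_i$ with $u_0\in U$ and $u_i\in V_i^1$ for $i\ge1$. By \eqref{vj}, \eqref{fj} and the Cauchy--Schwarz inequality,
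\[
cr^2\le f(v)=\sum_j\gamma_j\sum_{i=1}^Nf_j(u_i)\le C\sqrt\delta\Big(\sum_{i=1}^N\|u_i\|_a^2\Big)^{1/2}.
\]
So $\sum_i\|u_i\|_a^2\ge cr^4/\delta\ge c(r/\delta)\|v\|_a^2$. By \eqref{lions}, the smallest eigenvalue is at most $C\delta/r$. The largest is at least $1$, since the preconditioned operator is a sum of $a$-orthogonal projections. This proves \eqref{lowerest}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{optimal}]
There are at most $2N$ interior coarse faces. On each, the traces of $V^\ell_{H,q}$ form a space of dimension at most $3q^2$, and the trace of $Jy$ depends only on that of $y$. So the traces of $V_0^\ell$ form a space of dimension at most $6Nq^2$, and this dimension equals $\dim\widehat V_0^\ell$. All lower bounds in \eqref{twosided} now follow from Theorem \ref{lower} and $\kappa\ge1$.

The upper bound for $V_0^\ell$ is Theorem \ref{main}. For $\widehat V_0^\ell$, write the coarse component in Theorem \ref{stable} as $u_0=\hat u_0+u_0^\circ$, where $\hat u_0\in\widehat V_0^\ell$ and $u_0^\circ$ has zero traces on the coarse faces. The restriction $u_i^\circ$ of $u_0^\circ$ to $K_i$, extended by zero, lies in $V_i^\ell$, and $\|\hat u_0\|_a^2+\sum_{i\ge1}\|u_i^\circ\|_a^2=\|u_0\|_a^2$. The splitting $u=\hat u_0+\sum_{i\ge1}(u_i+u_i^\circ)$ therefore has at most twice the energy of the original one, and $\kappa(\widehat V_0^\ell)\le C\Lambda$. Taking $q=\lfloor\sqrt{M/(6N)}\rfloor$ gives the upper bound for the infimum.
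\end{proof}

\section{Extension to $\Hd$}

Now let $\ell=2$, so that $a(u,v)=\eta(\dv u,\dv v)_0+(u,v)_0$, and consider the preconditioner \eqref{precond} on $V^2_{h,p}$. The only tool still missing is a companion for $2$-forms.

\begin{lemma}\label{compdiv}
Every vector field $z\in H^1_0(\Omega)$ whose divergence is piecewise $P_{p-1}$ on $\Th$ has a companion in $V^2_{h,p}$.
\end{lemma}

\begin{proof}
The lowest order Raviart--Thomas interpolant is defined on $H^1$ and satisfies $\|z-I_hz\|_0\le Ch|z|_1$. On $\tau\in\Th$, the polynomial $f=\dv(z-I_hz)\in P_{p-1}$ has mean zero, and $\|f\|_{0,\tau}\le\|\dv z\|_{0,\tau}$. By Lemma \ref{legendre} there is $g\in P_{p-1}$ with $D_\tau g=f$ and $E_\tau(g)\le\|f\|_{0,\tau}^2/4$. Put
\[
b_\tau=-\sum_{m<n}\lambda_m\lambda_n(\partial_{mn}g)(x_m-x_n)=x\,(x\cdot\nabla g)-\sum_m\lambda_m(x_m\cdot\nabla g)\,x_m .
\]
The second expression shows that $b_\tau\in\mathcal P_p^2$. The first shows that $b_\tau$ has zero normal trace on $\partial\tau$, that $\dv b_\tau=f$, and that $\|b_\tau\|_{0,\tau}^2\le h^2E_\tau(g)$. Hence $w=I_hz+\sum_\tau b_\tau$, with each $b_\tau$ extended by zero, satisfies \eqref{companion}.
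\end{proof}

\begin{theorem}\label{maindiv}
Let $\ell=2$. Under Assumption \ref{ass}, the estimate \eqref{mainest} holds on $V^2_{h,p}$ for all $p,q\ge1$ and $\eta>0$. If the decomposition is standard and $\eta\ge1$, the conclusions of Theorem \ref{lower} and Corollary \ref{optimal} also hold for $V^2_{h,p}$.
\end{theorem}

\begin{proof}
(1) Let $u\in V^2_{h,p}$. For $\eta\le\delta^2$, take $u_0=0$ and $u_i=T_{\theta_i}u$. For $\eta>\delta^2$, take $z$ from Lemma \ref{regular}(a) and its companion $w$ from Lemma \ref{compdiv}. Lemma \ref{regular}(b) gives $u-w=v_H+\curl\psi$, and then $\curl\psi\in V^2_{h,p}$. By Lemma \ref{compcurl}, $\psi$ has a companion $\phi\in V^1_{h,p}$. Define the $u_i$ by \eqref{decomp}. The proofs of Theorems \ref{stable} and \ref{main} use only Lemmas \ref{regular} and \ref{split} and the relations \eqref{rho}, \eqref{Tsum}, \eqref{companion} and \eqref{lions}. All of these are available in the degrees needed here, so \eqref{mainest} follows.

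(2) For the lower bound, keep $B_j$, $\psi_j$, $g_j$ and $\Sigma$ from the proof of Theorem \ref{lower}, and set
\[
f_j(v)=\int_F(v\cdot e_3)\,g_j,\qquad v_j=I_h\curl(\psi_je_2)\in V^2_{h,1}.
\]
In place of \eqref{green}, the divergence theorem gives $f_j(v)=-\int_\Sigma(g_j\dv v+v\cdot\nabla g_j)$. So \eqref{fj} holds on the spaces $V_i^2$. The field $v_j$ is divergence free, and $\curl(\psi_je_2)\cdot e_3=g_j$ on $F$, so \eqref{vj} holds as well. Step (4) of that proof and the proof of Corollary \ref{optimal} now apply without change.
\end{proof}

\section{Conclusions}

On Lipschitz polyhedra, for the meshes of Section 2 and under Assumption \ref{ass}, the two-level overlapping Schwarz methods in $\Hc$ and $\Hd$ have condition number at most $C(1+H/(q\delta))$, uniformly in the fine degree, the coarse degree and the constant $\eta$. For standard decompositions and $\eta\ge1$ this order is exact, so raising the coarse degree by some factor has the same effect, up to constants, as widening the overlap by that factor. In the same setting, the reduced spaces $\widehat V_0^\ell$ attain this order with at most $6Nq^2$ unknowns, and no coarse space of that size attains a better one. Variable coefficients and unions of elements with different degrees are not covered by our analysis.

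\end{document}
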